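\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\ball}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The Price of Comparisons in Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well Dasgupta's cost for hierarchical clustering can be minimized when the similarities between $N$ objects are hidden and can only be compared.
The answer is governed by how transitive the similarities are, as measured by a constant $\kappa=2^p$ such that $w_{xz}\ge\min\{w_{xy},w_{yz}\}/\kappa$.
For example, the kernel $d^{-p}$ on any metric space has this property.
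We prove that comparisons permit a constant approximation ratio if and only if $\kappa<4$.
Below this threshold, a parameter-free algorithm based on triplet comparisons returns one tree that is near-optimal for every $\kappa$-transitive similarity consistent with the answers, while single and complete linkage lose polynomial factors.
Above it, the best ratio achievable with triplets is $N^{(p-2)/p}$, up to logarithmic factors.
Quadruplet comparisons are polynomially more informative: they achieve $N^{(p-2)/(p+1)}$, and this exponent is optimal for $2<p\le4$.
\end{abstract}

\section{Introduction}

A hierarchical clustering is judged by how early it brings similar objects together, and the cost function of \citet{dasgupta} turns this principle into an optimization problem.
In crowdsourcing and psychometrics, the similarities that define the cost are not observed.
One can only ask whether $x$ is more similar to $y$ than to $z$ (a triplet comparison), or whether one pair is more similar than another (a quadruplet comparison).

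When the similarities are known, the cost can be approximated within $O(\sqrt{\ln N})$ in polynomial time \citep{charikar,cohenaddad}, and within a factor $\delta$ if the input is within a factor $\delta$ of an ultrametric one \citep{cohenaddad}.
The comparison-based literature has instead concentrated on recovering a ground truth, either a tree that generates the answers \citep{emamjomeh} or a planted partition \citep{ghoshdastidar,perrot}.
\citet{mandal} define an objective directly on the comparisons, which amounts to Dasgupta's cost for a particular surrogate similarity.

The loss caused by seeing only ordinal information is known as distortion in social choice \citep{procaccia}.
It has been studied for matching and flat clustering \citep{anshelevich,burkhardt} and for spanning trees \citep{ghassemi}.
We know of no corresponding theory for Dasgupta's cost.

\paragraph{Motivation.}
\citet{ghoshdastidar} evaluate comparison-based algorithms on real data by Dasgupta's cost under the hidden similarities.
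They point out that a worst-case analysis of this cost is difficult for algorithms that never see the similarities, and prove their guarantees in a planted model instead.
Thus the quantity used to judge these algorithms is not the one that the theory controls.
We ask when comparisons contain enough information to find a tree of nearly optimal cost, without assuming that a true hierarchy exists.
Table~\ref{tab} summarizes the answer.

\paragraph{Contribution 1: A constant approximation ratio from comparisons.}
We give a deterministic algorithm that uses $O(N^2\ln N)$ triplets and has a constant ratio for all $\kappa$-transitive similarities with $\kappa<4$.
The number of comparisons is optimal up to the logarithm.
The algorithm builds on the ultrametric embeddings of \citet{abraham}, who split a known metric space so that only an $O(r^2)$ fraction of the separated pairs are closer than $r$ times the diameter.
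We show how to find such a split from triplets alone, for all consistent similarities at once.

\paragraph{Contribution 2: A sharp threshold, and a separation of triplets from quadruplets.}
We prove that no comparison-based algorithm has a bounded ratio at $\kappa=4$, even with all the quadruplets and unlimited time.
For triplets we determine the exponent of the best ratio for every $\kappa>4$.
For quadruplets we achieve a strictly smaller exponent for every finite $\kappa>4$, and prove that it is optimal for $\kappa\le16$.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Transitivity $\kappa=2^p$ & Triplets & Quadruplets\\
\midrule
$1<\kappa<4$ & $\Theta(1)$ & $\Theta(1)$\\
$\kappa=4$ & $(\ln N)^{\Theta(1)}$ & $(\ln N)^{\Theta(1)}$\\
$4<\kappa\le16$ & $\tilde\Theta\big(N^{(p-2)/p}\big)$ & $\tilde\Theta\big(N^{(p-2)/(p+1)}\big)$\\
$16<\kappa<\infty$ & $\tilde\Theta\big(N^{(p-2)/p}\big)$ & $\tilde\Omega\big(N^{(2p-4)/(3p-2)}\big)$, \ $\tilde O\big(N^{(p-2)/(p+1)}\big)$\\
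no assumption & $\tilde\Theta(N)$ & $\tilde\Theta(N)$\\
\bottomrule
\end{tabular}
\caption{Best approximation ratio for Dasgupta's cost. A tilde hides powers of $\ln N$.\label{tab}}
\end{table}

\section{Background}

This section recalls the cost function, describes the similarities that we consider, and defines the price of comparisons.
Throughout, $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$ and $\Omega(\cdot)$ hide constants that depend only on $\kappa$.

\subsection{Dasgupta's cost}

Let $\setX$ be a set of $N$ objects, with a similarity $w_{xy}=w_{yx}>0$ for each pair of distinct objects.
A hierarchy is a rooted binary tree $T$ with leaves $\setX$, and its clusters are the leaf sets of its subtrees.
Let $T(x,y)$ be the smallest cluster containing $x$ and $y$, and define
\[
\cost_w(T)=\sum_{\{x,y\}}w_{xy}\,|T(x,y)|,\qquad \OPT(w)=\min_T\cost_w(T).
\]
Since $2\le|T(x,y)|\le N$, every tree is within a factor $N/2$ of the optimum.

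\subsection{Transitive similarities}

We call $w$ \emph{$\kappa$-transitive} if
\begin{equation}\label{eq:trans}
w_{xz}\ \ge\ \frac1\kappa\min\{w_{xy},w_{yz}\}\qquad\text{for all distinct }x,y,z,
\end{equation}
and we always write $p=\log_2\kappa$.
Every similarity is $\kappa$-transitive for some $\kappa$.
The case $\kappa=1$ gives the ultrametric, or ground-truth, inputs of \citet{cohenaddad}.
Multiplying the entries by arbitrary factors in $[1,\lambda]$ increases $\kappa$ by at most a factor $\lambda$.

For $\kappa>1$ the class also contains inputs that are far from any ultrametric.
For any metric $d$ and any bandwidth $\sigma$, the kernels $d^{-p}$, $(1+d/\sigma)^{-p}$ and $1/(1+(d/\sigma)^p)$ are $2^p$-transitive.
So the inverse distance has $\kappa=2$ and the Cauchy kernel has $\kappa=4$.
The Gaussian kernel admits no bound on $\kappa$ that is uniform over datasets.

\subsection{The comparison-based framework}

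An oracle holds a strict order $\prec$ on pairs such that $e\prec e'$ implies $w_e\le w_{e'}$.
A quadruplet query compares any two pairs, and a triplet query compares two pairs that share an object.
Queries are chosen actively.
The \emph{price of triplets} is
\[
\Gamma_3(\kappa,N)=\inf_{\text{algorithms}}\ \sup_{w,\,\prec}\ \frac{\Eb[\cost_w(T)]}{\OPT(w)}.
\]
Here the infimum is over randomized algorithms with unlimited time and triplet queries, $T$ is the output, and $w$ ranges over $\kappa$-transitive similarities on $N$ objects.
The \emph{price of quadruplets} $\Gamma_4(\kappa,N)\le\Gamma_3(\kappa,N)$ is defined in the same way.
We write $\kappa=\infty$ when \eqref{eq:trans} is not imposed.
Our lower bounds on the price hold even for similarities without ties.

\section{Approximating Dasgupta's cost from comparisons}

We first show that the classical comparison-based methods fail even on nearly ultrametric inputs.
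We then present our algorithm for $\kappa<4$, and finally determine what happens for $\kappa\ge4$.
All proofs are in the appendix.

\subsection{Single linkage (SL) and complete linkage (CL)}

SL and CL repeatedly merge the two clusters with the largest maximum, respectively minimum, similarity between them.
Both can be run with $O(N^2\ln N)$ quadruplets \citep{ghoshdastidar}, and both are optimal when $\kappa=1$ \citep{cohenaddad}.
This optimality is fragile.

\begin{proposition}[Worst-case ratio of SL and CL]\label{prop:link}
Fix $1<\kappa<4$. For arbitrarily large $N$, there are $\kappa$-transitive similarities on which SL has ratio $\Omega(N^{p/2})$, and others on which CL has ratio $\Omega(N)$.
\end{proposition}

\subsection{Triplets-based divisive clustering (3--DC)}

With known distances, one can split a cluster by thresholding the distance to a suitable object.
We replace this distance by a coordinate computed from triplets.
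The construction imitates the dyadic proof of Urysohn's lemma in topology.

\paragraph{The coordinate.}
Let $A,B$ be disjoint nonempty subsets of a cluster $C$.
Start with labels $c_0=-1$ on $A$, $c_0=1$ on $B$, and $c_0=0$ on the rest of $C$, and update them by
\[
c_{j+1}(x)=2c_j(x)+b_j(x).
\]
The bit $b_j(x)$ is $1$ on $A$ and $0$ on $B$.
Any other object $x$ finds the object $z\in C$ most similar to it among those with $c_j(z)\ne c_j(x)$.
It sets $b_j(x)=0$ if $c_j(z)<c_j(x)$, and $b_j(x)=1$ otherwise.
Thus $c_j=-1$ on $A$, $c_j=2^j$ on $B$, and $0\le c_j<2^j$ elsewhere.
The coordinate is
\[
f_{A,B}(x)=\lim_{j\to\infty}2^{-j}c_j(x)\in[0,1].
\]
It equals $0$ on $A$ and $1$ on $B$, and it varies slowly for every similarity consistent with the triplets.

\begin{lemma}[Smoothness of the coordinate]\label{lem:coord}
The function $f=f_{A,B}$ is determined after at most $|C|$ rounds.
If $w$ is $\kappa$-transitive with $\kappa>1$, and $\omega=\max_{a\in A,b\in B}w_{ab}$, then
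\[
|f(x)-f(y)|\le4\,(\omega/w_{xy})^{1/p}\qquad\text{for all distinct }x,y\in C.
\]
\end{lemma}

\paragraph{The algorithm.}
3--DC first sorts, for each object, all the others by similarity to it.
It then splits $\setX$ recursively, treating a cluster $C$ of $n\ge2$ objects as follows.
\begin{enumerate}
\item Pick any $u\in C$, and let $v\in C$ be the object least similar to $u$.
\item Sort $C$ by the coordinate $f_{\{u\},\{v\}}$, obtaining values $0=f_1\le\dots\le f_n=1$.
\item Separate the first $k$ objects from the others, where $k\in\{1,\dots,n-1\}$ satisfies
\begin{equation}\label{eq:gap}
f_j-f_i\ \ge\ \frac1{2\pi}\sum_{l=i}^{j-1}\frac1{\sqrt{l(n-l)}}\qquad\text{for all }i\le k<j.
\end{equation}
\end{enumerate}

\begin{theorem}[Approximation guarantee for 3--DC]\label{th:main}
An index satisfying \eqref{eq:gap} always exists, and 3--DC runs in polynomial time with $O(N^2\ln N)$ triplet comparisons.
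If $w$ is $\kappa$-transitive, then its output satisfies
\[
\frac{\cost_w(T)}{\OPT(w)}\le\frac{2\kappa^7}{2-p}\quad\text{for }1\le\kappa<4,
\qquad\text{and}\qquad
\frac{\cost_w(T)}{\OPT(w)}\le2\kappa^7\ln N\quad\text{for }\kappa=4.
\]
\end{theorem}

The algorithm does not know $\kappa$, and its ratio tends to $1$ as $\kappa\to1$.
In particular, every finite metric space has a single tree that is near-optimal for the kernels $(1+d/\sigma)^{-p}$ at all bandwidths $\sigma$ and all $p<2$, with a constant depending only on $p$.

The proof gives two further properties.
First, the bounds hold for every nonnegative admissible cost function in the sense of \citet{cohenaddad}.
Second, the rankings may contain errors.
If $x$ ranks $z$ ahead of $y$ only when $w_{xz}\ge w_{xy}/\lambda$, for some $\lambda\ge1$, then the theorem holds with $\kappa\lambda$ in place of $\kappa$.
The number of comparisons cannot be reduced much.

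\begin{proposition}[Active query complexity]\label{prop:query}
For every $\kappa>1$, an algorithm that makes at most $N(N-1)/12$ quadruplet queries has worst-case ratio at least $N/6$ on $\kappa$-transitive similarities.
\end{proposition}

\subsection{The threshold at $\kappa=4$}

The bound in Theorem~\ref{th:main} diverges as $\kappa\to4$.
The next result shows that at this point the comparisons cease to contain the necessary information.

\begin{theorem}[Price of comparisons at the threshold]\label{th:four}
For large $N$,
\[
\frac{(\ln N)^{1/3}}{\ln\ln N}\ \lesssim\ \Gamma_4(4,N)\ \le\ \Gamma_3(4,N)\ \lesssim\ \ln N.
\]
Hence, with either kind of comparison, a ratio bounded in $N$ is achievable if and only if $\kappa<4$.
\end{theorem}

\subsection{Triplets and quadruplets above the threshold}

\paragraph{Triplet case.}
For $\kappa>4$ we combine the coordinates of Lemma~\ref{lem:coord}, one for each object and each neighbourhood size, into a metric, and round this metric to a random tree.

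\begin{theorem}[Price of triplets]\label{th:trip}
For $4<\kappa<\infty$,
\[
\frac{N^{(p-2)/p}}{\ln N}\ \lesssim\ \Gamma_3(\kappa,N)\ \lesssim\ N^{(p-2)/p}\ln N .
\]
The upper bound is attained by a randomized polynomial-time algorithm that does not know $\kappa$.
\end{theorem}

The lower bound uses the fact that triplets relate the scales of distant regions only through long chains of comparisons.
On a path of length about $g^2$, one can stretch the short distances near any chosen location by a factor $g$ without reversing a single triplet.
A good tree must cut at that location, and triplets cannot reveal it.

\paragraph{Quadruplet case.}
A quadruplet compares distant regions directly, which defeats this construction.
From the order of all the pairs we compute weights that dominate every consistent similarity, once that similarity is normalized by its optimal cost.
We then split each cluster along a sparsest cut for these weights.

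\begin{theorem}[Price of quadruplets]\label{th:quad}
For $4<\kappa<\infty$, let $\gamma=(p-2)/\max\{p+1,\,\tfrac32p-1\}$. Then
\[
\frac{N^{\gamma}}{\ln N}\ \lesssim\ \Gamma_4(\kappa,N)\ \lesssim\ N^{(p-2)/(p+1)}\ln^4N .
\]
In particular, the exponents agree for $4<\kappa\le16$.
Given $\kappa$, the upper bound is attained in polynomial time up to a further factor $O(\ln^2N)$.
\end{theorem}

Since $\frac{p-2}{p+1}<\frac{p-2}p$, quadruplets beat triplets by a polynomial factor for every finite $\kappa>4$.
Without transitivity, neither kind of comparison improves much on an arbitrary tree in the worst case.

\begin{proposition}[Price for arbitrary similarities]\label{prop:inf}
$N/\ln^2N\lesssim\Gamma_4(\infty,N)\le\Gamma_3(\infty,N)\le N/2$.
\end{proposition}

\section{Conclusion}

We analyzed comparison-based hierarchical clustering in the worst case, with respect to Dasgupta's cost under the hidden similarities.
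Comparisons suffice for a constant ratio exactly when $\kappa<4$, which for kernels means a decay slower than the inverse square of the distance.
Beyond this point the loss is polynomial, and it is smaller for quadruplets than for triplets.
We have not determined the power of $\ln N$ at $\kappa=4$, or the exponent for quadruplets when $\kappa>16$.
The constant $\kappa^7$ has not been optimized, and the algorithms have not been evaluated experimentally.

\appendix

\section{Basic tools and proofs of the theoretical results}

\subsection{Basic tools}

We write $w(S,S')$ for the total weight between disjoint sets $S$ and $S'$.
The \emph{sparsity} of the cut $(S,S')$ is $w(S,S')/(|S||S'|)$.
With unit weights on $n$ objects, every tree costs $(n^3-n)/3$ \citep{dasgupta}.
Restricting a tree to a subset of the objects does not increase any $|T(x,y)|$.

A subset $S$ of $n\ge2$ objects is \emph{balanced} if $n/3\le|S|\le2n/3$.
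Every tree has a balanced cluster, found by repeatedly descending to the larger child, and all pairs leaving it have $|T(x,y)|\ge n/3$. Therefore
\begin{equation}\label{eq:bal}
\OPT(w)\ \ge\ \frac n3\,\min_{S\text{ balanced}}w(S,S^c).
\end{equation}

\begin{lemma}[Local lower bound]\label{lem:local}
Let $w_s(x)$ be the $s$-th largest similarity involving $x$, and let $a_x=\max_ss^2w_s(x)$. Then $\sum_xa_x\le4\,\OPT(w)$.
Moreover, if $M$ pairs among $n$ objects have similarity at least $1$, then $\OPT(w)\ge\max\{M,M^2/n\}$.
\end{lemma}

\begin{proof}
The clusters containing $x$ are nested.
So among the $s$ objects $y$ most similar to $x$, the $i$-th smallest value of $|T(x,y)|$ exceeds $i$.
Hence $\sum_yw_{xy}|T(x,y)|\ge a_x/2$, and summing over $x$ counts the cost twice.
If $x$ lies in $s_x$ of the $M$ pairs, then $a_x\ge s_x^2$, and $\sum_xs_x^2\ge4M^2/n$. The bound $\OPT(w)\ge M$ is immediate.
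\end{proof}

We call similarities $w^1,\dots,w^m$ \emph{indistinguishable} by a kind of query if no such query compares pairs $e,e'$ with $w^i_e>w^i_{e'}$ and $w^j_e<w^j_{e'}$ for some $i,j$.

\begin{lemma}[Indistinguishable inputs]\label{lem:indist}
Let $1<\kappa\le\infty$, and let $w^1,\dots,w^m$ be indistinguishable $\kappa$-transitive similarities on a set of at most $N$ objects.
Then the corresponding price on $N$ objects is at least $\OPT(\sum_iw^i)/\sum_i\OPT(w^i)$.
\end{lemma}

\begin{proof}
Add objects with a tiny common similarity $\epsilon$ to all others until there are $N$. This preserves both hypotheses.
Let $w^\circ$ be a similarity with distinct values whose order refines that of $\sum_iw^i$.
If a query has $w^\circ_e>w^\circ_{e'}$, then indistinguishability gives $w^i_e\ge w^i_{e'}$ for all $i$.
Replace $w^i$ by $(w^i)^{1-\epsilon}+\epsilon'w^\circ$.
The first term is $\kappa^{1-\epsilon}$-transitive, so for small $\epsilon'>0$ the result is $\kappa$-transitive, has no ties, and answers every query as $w^\circ$ does.
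An algorithm therefore has the same output distribution on all $m$ inputs, and the sum of its expected costs is at least the optimal cost of their sum.
Let $\epsilon',\epsilon\to0$.
\end{proof}

There is an absolute constant $c>0$ such that, for every large even $q$, some $3$-regular graph $H_q$ on $q$ vertices has at least $c|I|$ edges leaving each set $I$ of at most $q/2$ vertices \citep{bollobas}.

\begin{lemma}[Tubes on an expander]\label{lem:exp}
Suppose that $N$ objects are covered by nonempty sets of size $O(N/q)$, called tubes, one for each edge of $H_q$.
Given a balanced set $S$, call a vertex of $H_q$ mixed if the union of its three tubes meets both $S$ and $S^c$.
Then there are $\Omega(q)$ mixed vertices.
\end{lemma}

\begin{proof}
Let $m$ be their number. Let $I$ and $J$ be the sets of vertices whose three tubes lie in $S$ and in $S^c$, respectively.
No edge joins $I$ to $J$, so $3m\ge c\min\{|I|,|J|\}$.
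Since $S$ is balanced, $|I|+m\gtrsim q$ and $|J|+m\gtrsim q$. Hence $m\gtrsim q$.
\end{proof}

\subsection{Analysis of Single Linkage (SL) and Complete Linkage (CL)}

\begin{proof}[Proof of Proposition~\ref{prop:link}]
\textbf{For SL}, take a path with unit edges, consisting of $n$ segments of $b$ vertices each, where $n$ is a power of two and $b\ge3$ is odd.
Attach $b$ leaves to the middle vertex of each segment by edges of length $2$.
Let $d$ be the resulting metric on $N=2nb$ objects, and $w=d^{-p}$.
SL merges the whole path first and then adds the leaves one at a time.
So any two leaves meet in a cluster of size at least $N/2$, and the cost is $\Omega(N^2b)$.

To bound the optimum, bisect the sequence of segments recursively.
Represent the leaves of a segment by its $b$ path vertices, one each.
For objects in different segments, passing to representatives increases the distance by a factor of at most $3$.
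Hence a split of $s$ segments cuts weight $\lesssim\sum_{r\le sb}r^{1-p}\lesssim(sb)^{2-p}$, and all these splits together cost $O(N^{3-p})$.
Pairs within segments cost $O(Nb^2)$.
Choosing $b\asymp N^{1-p/2}$ gives the ratio $\Omega(N^{p/2})$.

\textbf{For CL}, take objects $x_1,\dots,x_n,y_1,\dots,y_n$ and let $\lambda=\kappa^{1/3}$.
Objects with indices $i,j$ have similarity $\lambda^{-2\max\{i,j\}}$ if their letters agree, and $\lambda^{-2\max\{i,j\}-3}$ otherwise.
This is within a factor $\kappa$ of a $1$-transitive similarity.
Suppose that the current clusters are $\{x_1,\dots,x_k\}$, $\{y_1,\dots,y_k\}$ and singletons.
Adding $x_{k+1}$ to the first cluster or $y_{k+1}$ to the second has linkage value $\lambda^{-2k-2}$, and every other merge has a smaller value until both are done.
By induction, $x_1$ and $y_1$ meet only at the root, so the cost is $\Omega(N)$.
The tree that adds the objects in the order of their indices costs at most $\sum_k8k^2\lambda^{-2k}=O(1)$.
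\end{proof}

\subsection{Analysis of Triplets-based Divisive Clustering (3--DC)}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
If $c_j(x)<c_j(y)$, then $c_{j+1}(x)<c_{j+1}(y)$.
So each round refines the ordered partition of $C$ by labels, and the bits depend only on this ordered partition.
Once a round leaves it unchanged, the same bits repeat forever.
This happens within $|C|$ rounds and determines $f$.

\textbf{We prove by induction on $j$} that
\begin{equation}\label{eq:inv}
|c_j(x)-c_j(y)|\ge2\quad\Longrightarrow\quad w_{xy}\le\kappa^j\omega .
\end{equation}
For $j=0$, the pair joins $A$ to $B$.
Now let $c_{j+1}(y)-c_{j+1}(x)\ge2$, so that $c_j(y)>c_j(x)$.
If $c_j(y)-c_j(x)\ge2$, the induction hypothesis applies.
Otherwise $c_j(y)=c_j(x)+1$, and then $b_j(x)=0$ or $b_j(y)=1$.
The two cases are symmetric, so assume $b_j(x)=0$.
Then $x\notin A$, and $x\notin B$ because $y$ has a larger label.
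The object $z$ found by $x$ satisfies $c_j(z)<c_j(x)$ and $w_{xz}\ge w_{xy}$.
As $c_j(y)-c_j(z)\ge2$, we obtain
\[
\kappa^j\omega\ \ge\ w_{zy}\ \ge\ \min\{w_{zx},w_{xy}\}/\kappa\ =\ w_{xy}/\kappa,
\]
which proves \eqref{eq:inv}.

\textbf{To conclude}, note that $2^{-j}c_j\le f\le2^{-j}(c_j+1)$.
Let $\Delta=|f(x)-f(y)|>0$, and let $j$ be the least integer with $2^{1-j}<\Delta$.
Then $|c_j(x)-c_j(y)|\ge2$ and $2^j\le4/\Delta$. By \eqref{eq:inv}, $w_{xy}\le(4/\Delta)^p\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Only the initial sorting uses comparisons, and all other steps take polynomial time.

\textbf{We first show that $k$ exists.}
By convexity, $\sum_{l=1}^{n-1}(l(n-l))^{-1/2}\le\int_0^n(s(n-s))^{-1/2}\,\mathrm ds=\pi$.
If no $k$ satisfies \eqref{eq:gap}, then the intervals $\{i,\dots,j-1\}$ of the violating pairs $(i,j)$ cover $\{1,\dots,n-1\}$.
A minimal subcover contains each index at most twice. Summing over it gives
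$1=f_n-f_1\le\sum(f_j-f_i)<\frac1{2\pi}\cdot2\pi$, a contradiction.

\textbf{We next count the separated pairs with close coordinates.}
Let $M=k(n-k)$, $r\ge0$ and $s=(4\pi r)^2$.
We claim that at most $sM$ pairs $i\le k<j$ have $f_j-f_i\le r$.
This is the analogue of the cut property of \citet{abraham}.
By symmetry, assume $k\le n-k$. Write $a=k-i+1\in[1,k]$ and $b=j-k\ge1$.
The sum in \eqref{eq:gap} has $a+b-1$ terms, each with $l\le2\max\{k,b\}$ and $n-l\le2(n-k)$. So $f_j-f_i\le r$ implies
\[
(a+b-1)^2\le s\,(n-k)\max\{k,b\}.
\]
In particular, $b\le\max\{k,s(n-k)\}$.
If $s(n-k)>k$, this leaves at most $k\cdot s(n-k)=sM$ pairs.
Otherwise $b\le k$, so $a,b\le\sqrt{sM}$, and again there are at most $sM$ pairs.

\textbf{We now bound the weight of the split $(S,S')$.}
Assume $\kappa>1$; the case $\kappa=1$ follows by taking a limit.
Let $w_{\min}(C)$ be the smallest similarity in $C$.
Every other object of $C$ has similarity at least $w_{uv}$ to $u$, so $w_{uv}\le\kappa\,w_{\min}(C)$ by \eqref{eq:trans}.
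By the claim, the $t$-th smallest coordinate difference across the split is at least $\sqrt{t/M}/(4\pi)$.
Lemma~\ref{lem:coord} and $32\pi<2^7$ give
\begin{equation}\label{eq:split}
w(S,S')\le(32\pi)^p\,w_{\min}(C)\sum_{t=1}^M\Big(\frac Mt\Big)^{p/2}\le\Lambda\,|S||S'|\,w_{\min}(C),
\end{equation}
where $\Lambda=2\kappa^7/(2-p)$ for $p<2$, and $\Lambda=2\kappa^7\ln N$ for $p=2$.

\textbf{Finally, we compare with an ultrametric input}, as \citet{cohenaddad} do for perturbed inputs.
Define $\underline w_{xy}=w_{\min}(T(x,y))\le w_{xy}$.
For each $\theta\ge0$, the pairs with $\underline w>\theta$ form disjoint cliques on clusters of $T$.
A unit clique on $m$ objects costs at least $(m^3-m)/3$ in any tree, with equality when it is a cluster.
Integrating over $\theta$ shows that $T$ is optimal for $\underline w$. Summing \eqref{eq:split} with weights $|C|$ over all splits yields
\[
\cost_w(T)\le\Lambda\,\cost_{\underline w}(T)=\Lambda\,\OPT(\underline w)\le\Lambda\,\OPT(w).
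\]

\textbf{To verify the two further properties}, note that $T$ is a generating tree for $\underline w$, so by definition it minimizes every admissible cost for $\underline w$.
The last display then applies to those costs as well.
Also, the rankings were used only to obtain $w_{zy}\ge w_{xy}/\kappa$ in Lemma~\ref{lem:coord} and $w_{uv}\le\kappa\,w_{\min}(C)$ above.
With errors up to a factor $\lambda$, both hold with $\kappa\lambda$ in place of $\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:query}]
Let $w^\circ$ have distinct values in $[1,\kappa]$, and raise the similarity of a uniformly random pair $e$ to a large value $W$.
The result is $\kappa$-transitive, with optimal cost $2W+O(N^3)$.
Fix the random bits of the algorithm.
On $w^\circ$ it involves at most a third of the pairs in its queries and returns some tree $T$.
It returns the same tree whenever $e$ is not one of those pairs.
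The average of $|T(e)|$ over all pairs is $2(N+1)/3$.
So the expected cost is at least $W(2N/3-N/3)$. Let $W\to\infty$.
\end{proof}

\subsection{Analysis of the threshold}

\begin{proof}[Proof of Theorem~\ref{th:four}]
The upper bound is Theorem~\ref{th:main}, and the price is nondecreasing in $\kappa$. It remains to prove the lower bound.

\textbf{The construction.}
Let $t$ be a large power of two, $h=t^2$ and $R=2^{h^3}$.
A \emph{segment} of level $0$ consists of $h^5R$ consecutive integers.
A segment of level $k$ consists of two segments of level $k-1$, separated by a \emph{zone} of $3\cdot2^kR$ integers.
Its length is $\lambda_k=2^kR(h^5+3k)$, and for $k\le h$ at most a fraction $3h^{-4}$ of it lies in zones.
Take a segment of level $h$ starting at $0$.
In the middle third of every zone, delete the integers not divisible by $t$.
The remaining $N\asymp\lambda_h$ integers are the objects, so $\ln N\asymp h^3$ and $\ln(N/R)\asymp h$. Define
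\[
w^1_{xy}=\max\{|x-y|,R\}^{-2},\qquad
h\,w^2_{xy}=\begin{cases}|x-y|^{-2}&\text{if $x,y$ lie in the same zone,}\\ w^1_{xy}&\text{otherwise.}\end{cases}
\]
Both are multiples of inverse squares of metrics, hence $4$-transitive.
They are indistinguishable by quadruplets because $w^1=\min\{hw^2,R^{-2}\}$.

\textbf{Each similarity has a cheap tree.}
Splitting an interval of length $\lambda\ge R$ at any point cuts $w^1$-weight at most $\sum_{r\le\lambda}r\max\{r,R\}^{-2}\lesssim\ln(2\lambda/R)$.
An interval of length at most $R$ costs at most $R$ in total.
So recursive bisection of an interval of length $\lambda\ge R$ has $w^1$-cost $O(\lambda\ln^2(2\lambda/R))$.

For $hw^2$, divide the line into zones and intervals of length $R$, and recursively bisect the sequence of these pieces.
This takes $O(h)$ levels of splits of weight $O(h)$, at cost $O(Nh^2)$.
The intervals cost $O(N)$, and bisecting the zones costs $O(h^{-4}N\ln^2N)=O(Nh^2)$. Hence $\OPT(w^2)\lesssim Nh$.

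For $w^1$, split at the midpoints of the zones from level $h$ down to level $1$, and then bisect what remains.
A cluster of level $k$ is a segment of level $k$ with up to two half zones attached.
Clusters longer than $2\lambda_k$ consist mostly of zones. They have total length $O(h^{-4}N)$ at each level and contribute $O(N)$ overall.
Consider the split of any other cluster of level $k\ge1$.
Separated pairs at distance at most $2^{k-1}R$ lie in a thinned middle third, so their weight is $O(t^{-2}h)=O(1)$.
The remaining pairs have weight at most $\sum_{2^{k-1}R<r\le2\lambda_k}1/r\lesssim\ln h$.
The final bisections cost $O(N\ln^2h)$. Hence $\OPT(w^1)\lesssim Nh\ln h$.

\textbf{Balanced cuts of a segment are heavy.}
Let $Y$ be a segment of level $k\ge h/2$, and colour a balanced subset of its objects red and the rest blue.
We claim that the red--blue pairs have $(w^1+w^2)$-weight $\Omega(h)$.
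For each power of two $r\in[t,2^kR]$, tile $Y$ from its left end by \emph{$r$-blocks} of length $r$.
We use two observations.
First, if a row of blocks has a block that is at least a quarter red and a block that is at least a quarter blue, then it has two such blocks that are equal or adjacent.
Second, $d^{-2}\gtrsim\sum_{r\ge d/10}r^{-2}$, where $r$ runs over powers of two.

Suppose first that some zone in $Y$ contains an $R$-block in which at least a quarter of the objects are red, and one in which at least a quarter are blue.
By averaging, the same holds for $r$-blocks, for every $r\in[t,R]$.
So for each such $r$, the zone has at least $(r/4t)^2$ red--blue pairs at distance at most $2r$.
The $w^2$-weight of the cut is then $\gtrsim h^{-1}t^{-2}\ln(R/t)\gtrsim h$.

Otherwise, each zone in $Y$ has a colour that is held by more than three quarters of the objects in each of its $R$-blocks.
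Give the deleted integers the colour of their zone.
Each colour covers at least a quarter of the integers of $Y$.
So for each $r\in[R,2^kR]$ there are equal or adjacent $r$-blocks $P,P'$ with at least $r/4$ red and $r/4$ blue integers, respectively.
The set $P\cup P'$ cannot lie inside one zone.
Therefore any zone whose middle third meets $P\cup P'$ has thirds shorter than $2r$, and lies within distance $4r$ of $P\cup P'$.
The outer thirds of such a zone contain more objects of its colour than it has deleted integers.
Hence an interval of length $10r$ contains at least $r/8$ red and $r/8$ blue objects of $Y$.
Summing over $r$ gives $w^1$-weight $\Omega(k)$, and the claim follows.

\textbf{The sum has no cheap tree.}
Restrict a tree $T$ to each of the $2^{h-k}$ segments of level $k$, and apply the claim to a balanced cluster of the restriction.
This shows that the pairs with $|T(x,y)|\ge\lambda_k/4$ have total weight $\gtrsim2^{h-k}h\asymp Nh/\lambda_k$.
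Multiply by $\lambda_k$ and sum over $h/2\le k\le h$.
Since $\lambda_{k+1}\ge2\lambda_k$, each pair receives a coefficient of at most $8|T(x,y)|$.
Thus $\OPT(w^1+w^2)\gtrsim Nh^2$, and Lemma~\ref{lem:indist} gives a price of $\Omega(h/\ln h)$.
For a prescribed number of objects, take the largest $t$ for which the construction fits.
\end{proof}

\subsection{Analysis of triplets above the threshold}

\begin{proof}[Proof of Theorem~\ref{th:trip}]
\textbf{We first prove the upper bound.}
The algorithm rounds a spreading metric, as in \citet{roy} and \citet{charikar}, but it obtains the metric from triplets.
For an object $z$ and $1\le s<N$, let $f_{z,s}=f_{\{z\},B}$, where $B$ is the set of objects that $z$ ranks in position $s$ or later. Define
\[
\ell(x,y)=\max_{z,s}\ s\,|f_{z,s}(x)-f_{z,s}(y)|.
\]
This is a metric, and $\ell(x,y)$ is at least the position of $y$ in the ranking of $x$.
So a ball of radius $r\ge1$ contains at most $r+1\le2r$ objects.
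By \citet{frt}, one can sample in polynomial time an ultrametric $\tau\ge\ell$ with $\Eb[\tau(x,y)]\lesssim\ell(x,y)\ln N$ for all pairs.
Output a binary tree $T$ that refines the dendrogram of $\tau$.
Then $T(x,y)$ lies in the $\ell$-ball of radius $\tau(x,y)$ around $x$, so $\Eb|T(x,y)|\lesssim\ell(x,y)\ln N$.

We use the notation of Lemma~\ref{lem:local}.
If $f_{z,s}(x)\neq f_{z,s}(y)$, then one of the two objects, say $x$, is not in $B$.
It is then one of the $s+1$ objects consisting of $z$ and its first $s$ neighbours.
These have pairwise similarities at least $w_s(z)/\kappa$, so $w_s(z)\le\kappa w_s(x)\le\kappa a_x/s^2$.
Lemma~\ref{lem:coord}, with $\omega=w_s(z)$, now gives
\[
\ell(x,y)\le8N^{1-2/p}\big(a_x^{1/p}+a_y^{1/p}\big)\,w_{xy}^{-1/p}.
\]
Since $w_s(x)\le a_x/s^2$ and $2-2/p>1$, Lemma~\ref{lem:local} yields
\[
\sum_{\{x,y\}}w_{xy}\,\ell(x,y)\le8N^{1-2/p}\sum_xa_x\sum_{s\ge1}s^{-(2-2/p)}\lesssim N^{1-2/p}\,\OPT(w).
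\]

\textbf{For the lower bound}, let $g$ be a large integer, $D=10g^2$, and $q\asymp g^{p-2}$ even.
Replace each edge of $H_q$ by a path of length $3D$, its tube, with coordinates $0,\dots,3D$.
The objects are the $N\asymp qD\asymp g^p$ vertices of the new graph, and $\rho$ is its graph metric.
Let $\phi(s)=\operatorname{sign}(s)\sqrt{2|s|}$.
For $i\in\{1,2\}$, let $m_i=iD+\frac12$.
Let $\sigma_i$ be the shortest-path metric in which the edge $\{s,s+1\}$ of each tube has length $\phi(s+1-m_i)-\phi(s-m_i)$. Define
\[
d_i=\max\big\{\rho,\ g\min\{1,\sigma_i\}\big\},\qquad w^i=d_i^{-p}.
\]
Each $d_i$ is a metric, so $w^i$ is $\kappa$-transitive.
Let $U_i$ be the set of objects whose coordinate is within $g^2$ of $m_i$. The sets $U_1,U_2$ are disjoint, and the following hold.
\begin{itemize}
\item[(a)] If $d_i(x,y)\ne\rho(x,y)$, then $\rho(x,y)<g$ and $x,y\in U_i$.
Indeed, a $\rho$-shortest path must contain an edge of $\sigma_i$-length above $1/g$, and $\phi'(s)\le1/g$ for $|s|\ge g^2/2$.
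\item[(b)] If $x\in U_i$ and $\rho(x,y)<g$, then $y$ is on the same tube and, in its coordinates, $\min\{1,\sigma_i(x,y)\}=\min\{1,|\phi(x-m_i)-\phi(y-m_i)|\}$.
This is because reaching an end of the tube from $x$ takes $\sigma_i$-length above $1$.
\end{itemize}

\textbf{The two inputs are indistinguishable by triplets.}
We claim that $\rho(x,y)<\rho(x,z)$ implies $d_i(x,y)\le d_i(x,z)$.
If not, then $d_i(x,y)>\rho(x,z)>\rho(x,y)$, so $x\in U_i$ and $\rho(x,z)<d_i(x,y)\le g$.
Put $s=\phi(x-m_i)$ and $\theta=|\phi(z-m_i)-s|$.
By (b), $\theta<1$ and $\theta<|\phi(y-m_i)-s|$.
The inverse of $\phi$ is $\psi(s)=s|s|/2$, whose derivative is $1$-Lipschitz.
So the numbers $\psi(s+\theta)-\psi(s)$ and $\psi(s)-\psi(s-\theta)$ differ by at most $\theta^2<1$.
Now $\rho(x,z)$ equals one of them, and $\rho(x,y)$ exceeds one of them.
Thus $\rho(x,y)>\rho(x,z)-1$, which is impossible for integers with $\rho(x,y)<\rho(x,z)$.
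This proves the claim.
If instead $\rho(x,y)=\rho(x,z)$, then by (a) the query is a tie for any $d_i$ with $x\notin U_i$.

\textbf{The sum has no cheap tree.}
By (a), every edge of the graph has weight $1$ in $w^1$ or in $w^2$.
The three tubes at a vertex of $H_q$ share an object, so at a mixed vertex one of them contains a cut edge.
Lemma~\ref{lem:exp} and \eqref{eq:bal} give $\OPT(w^1+w^2)\gtrsim Nq$.

\textbf{Each input has a cheap tree.}
Remove the edge containing $m_i$ from every tube. This leaves $q$ trees of maximum degree $3$.
Separate them, and split each one recursively at an edge that leaves at most three quarters of its vertices on either side.
Pairs with $\rho\ge D/2$ have total weight $O(N^2D^{-p})=O(1)$.
Every other pair has a unique shortest path.
If this path contains a removed edge, then $d_i\ge\max\{\rho,g\}$ by (b), as $\phi(\pm\frac12)=\pm1$.
These pairs have total weight at most $\frac{3q}2\sum_rr\max\{r,g\}^{-p}\lesssim qg^{2-p}=O(1)$.
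Any remaining pair is separated when an edge of its path is cut.
An edge lies on at most $2r$ paths of length $r<D/2$, so each split cuts weight at most $\sum_r2r^{1-p}=O(1)$ among these pairs, and there are $O(\ln N)$ levels of splits.
Hence $\OPT(w^i)\lesssim N\ln N$.
By Lemma~\ref{lem:indist}, the price is $\gtrsim q/\ln N\asymp N^{1-2/p}/\ln N$.
\end{proof}

\subsection{Analysis of quadruplets above the threshold}

The upper bound needs the following lemma.
It says that a cut which is light for a truncated kernel can be moved slightly so that it also avoids very close pairs.

\begin{lemma}[Smoothing a cut]\label{lem:smooth}
Let $p>2$, let $\rho$ be a pseudometric on $n$ points, and let $v=(1+\rho)^{-p}$.
For any nonempty proper subset $S$ with $v(S,S^c)\le m$, there is a set $S'$ such that
\[
|S\triangle S'|\lesssim m\qquad\text{and}\qquad\sum_{x\in S',\,y\notin S'}\rho_{xy}^{-p}\ \lesssim\ m+(m\ln n)^{p/2}.
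\]
\end{lemma}

\begin{proof}
\textbf{We first locate the boundary of $S$.}
With $v_{xx}=1$, put $\alpha(x)=\sum_{y\in S}v_{xy}$, $\beta(x)=\sum_{y\notin S}v_{xy}$ and $\mu=\alpha+\beta\ge1$.
The logarithms of these functions are $p$-Lipschitz, so $g=\frac1{2p}\ln(\alpha/\beta)$ is $1$-Lipschitz. Let
\[
A=\{g\ge1\},\qquad B=\{g\le-1\},\qquad Z=\{x\in S:g(x)\le3\}\cup\{x\notin S:g(x)\ge-3\}.
\]
For $x\in Z$, at least a fraction $1/(1+e^{6p})$ of $\mu(x)$ crosses the cut. So $\mu(Z):=\sum_{x\in Z}\mu(x)\lesssim m$.
Any $S'$ with $A\subseteq S'\subseteq B^c$ differs from $S$ only on $Z$.
It therefore satisfies $|S\triangle S'|\le\mu(Z)\lesssim m$ and $v(S',S'^c)\le m+\mu(Z)\lesssim m$.
This bounds the contribution of the pairs with $\rho\ge1$.
It remains to choose $S'$ so as to control the \emph{short} pairs, those with $\rho<1$.

Let $L=12(3e)^p$, and let $\ball(x,r)$ denote a closed ball.
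Call a short pair \emph{thin} if it can be written as $\{x,y\}$ with $x\in Z$ and $|\ball(x,\rho_{xy})|\le L\rho_{xy}\,\mu(x)$.
Give thin pairs length $\ell=\rho$, and other short pairs length $\ell=0$. Then
\begin{equation}\label{eq:thin}
\sum_{e\text{ thin}}\ell_e\,\rho_e^{-2}\ \le\ \sum_{x\in Z}L\mu(x)\sum_{y\ne x}\frac1{|\ball(x,\rho_{xy})|}\ \lesssim\ m\ln n .
\end{equation}

\textbf{Every path of short pairs from $A$ to $B$ has $\ell$-length at least $1/4$.}
Let $x_0$ be its last point in $A$, so that $1\le g(x_0)<2$.
Let $x_1,\dots,x_k$ be the following points, up to the first one at distance at least $1$ from $x_0$. Such a point exists since $\rho(x_0,B)\ge2$.
For $i<k$ we have $|g(x_i)|\le3$, so $x_i\in Z$, and also $\mu(x_i)\ge e^{-p}\mu(x_0)$.
Put $r_i=\rho(x_i,x_{i+1})$.
The intervals $I_i=[\rho(x_0,x_i)-r_i,\ \rho(x_0,x_i)+r_i]$, $i<k$, cover $[0,1]$.

Let $U$ be the union of the intervals of the steps that are not thin.
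By Vitali's covering lemma, a disjoint subfamily of these intervals has total length at least a third of the measure of $U$.
The map $\rho(x_0,\cdot)$ sends $\ball(x_i,r_i)$ into $I_i$, so the corresponding balls are disjoint.
Each has more than $Lr_ie^{-p}\mu(x_0)$ points, and all lie in $\ball(x_0,2)$, which has at most $3^p\mu(x_0)$ points.
So $U$ has measure at most $6(3e)^p/L=1/2$.
The thin steps thus satisfy $\sum2r_i\ge1/2$, as claimed.

\textbf{To choose $S'$}, take the points within $\ell$-distance $\theta$ of $A$ in the graph of short pairs, with $\theta$ uniform in $[0,1/4)$.
Then $A\subseteq S'\subseteq B^c$. A short pair $e$ is cut with probability at most $4\ell_e$, and never if $\ell_e=0$.
By \eqref{eq:thin}, some $\theta$ gives $\sum\rho_e^{-2}\lesssim m\ln n$ over the short pairs that are cut.
Finally, $\sum\rho_e^{-p}\le(\sum\rho_e^{-2})^{p/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:quad}]
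For the upper bound, we describe how to split a cluster $C$ of $n\ge2$ objects.
Until the step on recursion, all similarities and optimal costs refer to $C$. Let $G=n^{(p-2)/(p+1)}$.

\textbf{We first build a metric from the order.}
Let $e_0$ be a median pair for $\prec$.
Let $e_{j+1}$ be the largest, for $\prec$, among $e_j$ and the pairs $\min_\prec\{xy,xz\}$ with $yz\preceq e_j$.
By \eqref{eq:trans}, $w_{e_j}\le w_{e_{j+1}}\le\kappa w_{e_j}$.
The \emph{level} of a pair $e$ is $j(e)=\min\{j:e\preceq e_j\}$, which may be infinite.
By construction, $\rho_0(e)=2^{-j(e)}$ satisfies $\rho_0(yz)\le2\max\{\rho_0(xy),\rho_0(xz)\}$.
The metrization lemma of \citet{frink} states that the shortest-path pseudometric $\rho$ of such a function satisfies $\rho_0/4\le\rho\le\rho_0$. Define
\[
v_j=(1+2^j\rho)^{-p},\qquad m_j=\OPT(v_j)/n,\qquad w^*_e=1/m_{j(e)},
\]
with $w^*_e=\infty$ at infinite level.
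These weights depend only on $\prec$ and $\kappa$. The algorithm splits $C$ along a cut of least $w^*$-sparsity.

\textbf{The weights $w^*$ dominate $w$.}
Scale $w$ so that $w_{e_0}=1$. Half of the pairs have $w\ge1$, so $\OPT(w)\gtrsim n^3$ by Lemma~\ref{lem:local}.
A pair of level $i\le j$ has $w+1\ge\kappa^{i-j-1}w_{e_j}$ and $v_j\le\kappa^{i-j+2}$.
A pair of level above $j$ has $w\ge w_{e_j}$ and $v_j\le1$.
Hence $w_{e_j}v_j\le\kappa^3(w+1)$ on all pairs, and so $w_{e_j}\,nm_j\le\kappa^3(\OPT(w)+n^3)\lesssim\OPT(w)$.
Since $w_e\le w_{e_{j(e)}}$ at finite levels, we obtain the scale-invariant bound
\begin{equation}\label{eq:dom}
w_e\ \lesssim\ w^*_e\,\OPT(w)/n .
\end{equation}

\textbf{Some cut has $w^*$-sparsity $O(G\ln^3n/n^2)$.}
Let $M_j$ be the number of pairs of level $j$.
We have $v_j\ge1/\kappa$ on these pairs, and $v_j\ge2^{-(j+1)p}$ on all pairs. So Lemma~\ref{lem:local} gives
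\begin{equation}\label{eq:mj}
M_j\lesssim n\min\{m_j,\sqrt{m_j}\}\qquad\text{and}\qquad m_j\gtrsim n^22^{-jp}.
\end{equation}

Suppose first that $2^{-j}M_j\le m_jG\ln n$ for all $j$.
Summing over the pairs of finite level,
\[
\sum_ew^*_e\rho_e\le\sum_j2^{-j}M_j/m_j\lesssim G\ln^2n,
\]
because by \eqref{eq:mj} the terms with $2^j>n$ add up to $O(1)$.
Also $\sum_e\rho_e\gtrsim n^2$, since half of the pairs have level $0$.
Every $n$-point pseudometric is within a factor $O(\ln n)$ of a nonnegative combination of cut pseudometrics \citep{bourgain,llr}.
None of these cuts separates a pair with $\rho=0$, and by averaging one of them has the claimed sparsity.
Since \eqref{eq:mj} always gives $\sum_ew_e^*\rho_e\lesssim n$, this argument also settles the claim for bounded $n$.

Suppose now that $n$ is large and $2^{-j}M_j>m_jG\ln n$ for some $j$. Write $m=m_j$. The first bound in \eqref{eq:mj} gives
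\begin{equation}\label{eq:scale}
2^j\max\{1,\sqrt m\}\ \lesssim\ \frac n{G\ln n}.
\end{equation}
The second bound then gives $m\gtrsim n^2(G\sqrt m/n)^p$, that is, $m^{(p-2)/2}\lesssim n^{p-2}G^{-p}=G$.
Thus $m\lesssim n^{2/(p+1)}=o(n)$.
By \eqref{eq:bal}, some balanced set $S$ has $v_j(S,S^c)\le3m$.
Apply Lemma~\ref{lem:smooth} to $S$ and the pseudometric $2^j\rho$.
Both sides of the resulting cut have at least $n/4$ objects, and by \eqref{eq:scale},
\[
\sum_{x\in S',\,y\notin S'}\rho_{xy}^{-p}\ \lesssim\ 2^{jp}\big(\max\{1,m\}\ln n\big)^{p/2}\ \lesssim\ (n/G)^p=Gn^2 .
\]
By \eqref{eq:mj} and $\rho\le\rho_0$, we have $w^*_e\lesssim n^{-2}\rho_e^{-p}$.
So this cut has $w^*$-weight $O(G)$, which proves the claim.

\textbf{To sum over the recursion}, we follow the idea of \citet{dasgupta}.
Let $T^*$ be optimal for $w$ on $\setX$, and let $\Lambda=N^{(p-2)/(p+1)}\ln^3N$.
By \eqref{eq:dom} and the claim, the split $(S,S')$ of each cluster $C$ costs
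\[
|C|\,w(S,S')\ \lesssim\ \Lambda\,\frac{|S||S'|}{|C|^2}\sum_{\{x,y\}\subseteq C}w_{xy}|T^*(x,y)| .
\]
Here $|S||S'|/|C|^2\le1-|S|/|C|\le\ln(|C|/|S|)$, and the same holds for $S'$.
So these factors add up to at most $\ln N$ over the clusters that contain a given pair.
The total cost is therefore $O(\Lambda\ln N)\,\OPT(w)$.

There are at most $\binom n2$ nonempty finite levels.
For polynomial running time, replace the infinite weights by a sufficiently large number, and use $O(\ln n)$-approximations of each $m_j$ \citep{roy} and of the sparsest cut \citep{leighton}.

\textbf{For the lower bound}, let $\beta=\max\{2,p/2\}$.
Take a large even $q$, an even $D$ with $D^{p-2}\asymp q^{1+\beta}$, and $R=(qD^2)^{1/p}$. Then $(R/D)^p\asymp q^{-\beta}$.
For each edge of $H_q$ take a separate tube, which is a path of $3D$ objects with unit edges.
Assign its first third to one endpoint of that edge and its last third to the other.
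The $3D$ objects assigned to a vertex form its \emph{hub}.
Join all pairs within each hub by additional edges of length $R$, and let $d$ be the shortest-path metric. Set
\[
w^1=d^{-p},\qquad w^2=D^{-2}\min\{1,(R/d)^p\}.
\]
These similarities are $\kappa$-transitive and indistinguishable by quadruplets.
There are $N\asymp qD$ objects, so $q\asymp N^{(p-2)/(p-1+\beta)}=N^\gamma$.

\textbf{The sum has no cheap tree.}
At a mixed vertex, either some tube contains a cut unit edge, or two tubes lie on opposite sides.
The first case gives $w^1$-weight $1$. The second cuts $D^2$ pairs of the hub and gives $w^2$-weight $1$.
By Lemma~\ref{lem:exp} and \eqref{eq:bal}, $\OPT(w^1+w^2)\gtrsim Nq$.

\textbf{Each input has a cheap tree.}
Pairs with $d\ge D/2$ have total weight $O(q^2D^{2-p})=O(1)$ in $w^1$, and $O(q^2(R/D)^p)=O(1)$ in $w^2$.
Consider the other pairs.

For $w^1$, separate the tubes and bisect each of them recursively.
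If a shortest path uses an additional edge of a hub, then $d\ge R$ and both objects lie in the three tubes of that hub.
Such pairs have total weight $O(qD^2R^{-p})=O(1)$.
For the remaining pairs, $d$ is the distance along a tube, and each bisection cuts weight $O(1)$ among them.
So $\OPT(w^1)\lesssim N\ln N$.

For $w^2$, cut every tube at its middle edge, and separate the $q$ resulting groups, each consisting of three half tubes.
Any trees on the groups cost $O(qD^3\cdot D^{-2})=O(N)$ in total.
A pair from different groups with $d<D/2$ has a shortest path inside the middle third of a tube.
These pairs have total weight $\lesssim qD^{-2}\sum_rr\min\{1,(R/r)^p\}\lesssim q(R/D)^2\asymp q^{1-2\beta/p}\le1$.
So $\OPT(w^2)\lesssim N$.
Lemma~\ref{lem:indist} now gives a price of $\Omega(q/\ln N)$.
\end{proof}

\subsection{Analysis of arbitrary similarities}

\begin{proof}[Proof of Proposition~\ref{prop:inf}]
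Only the lower bound needs proof.
Let the objects be the $N=2^{h+1}-1$ vertices of a complete binary tree with $h$ levels of edges.
For $1\le j\le h$, let $w^j$ equal $2^{-j}$ on the edges of the top $j$ levels and $0$ elsewhere.
Adding a constant that tends to zero makes these weights positive.
The supports are nested, so the $w^j$ are indistinguishable by quadruplets.
Recursively detaching the two subtrees from the root, within the top $j$ levels, shows that $\OPT(w^j)\le2^{-j}\cdot j2^{j+2}=4j$.

Suppose that a balanced set cuts $b_j$ edges of level $j$.
The side that does not contain the root is covered by the subtrees below the cut edges, and a subtree below level $j$ has at most $N2^{-j}$ vertices.
Hence $\sum_jb_j2^{-j}\ge1/3$, and \eqref{eq:bal} gives $\OPT(\sum_jw^j)\ge N/9$.
By Lemma~\ref{lem:indist}, the price is at least $N/(18h(h+1))$.
\end{proof}

\end{document}
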